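# The Price of Projection Granularity: Optimal Oracle Complexity of Memory-Efficient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Various-grained low-rank projection (VLoRP) cuts each row of an $n\times m$ gradient into $c$ pieces and projects all pieces with one matrix of rank $r$. Its convergence guarantee depends essentially only on the memory budget $\mathcal M=cr$. We determine how far this guarantee can be improved. We consider nonconvex losses with initial gap $\Delta$ whose curvature is bounded by an input covariance with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. We assume that the target gradient norm $\varepsilon$ is small and that $n$ is at least polylogarithmic in the problem parameters.

For every covariance, the best randomized method that takes $n\mathcal M$ linear measurements of each gradient needs $\Theta((\lambda_1+\frac1{\mathcal M}\sum_{i\le m}\lambda_i)\Delta/\varepsilon^2)$ gradient evaluations. For every spectrum, the best method restricted to the configuration $(c,r)$ needs $\Theta((\lambda_1+\frac1r\sum_{i\le m/c}\lambda_i)\Delta/\varepsilon^2)$ on the worst covariance with that spectrum. Finer granularity can therefore cost a factor $c$ at equal memory, whatever the optimizer. A random signed permutation of the columns at each step removes this cost. Our lower bound also answers an open question of Peng, Tang and Jia on randomized algorithms with gradient projections, already in polylogarithmic dimension.

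## 1 Introduction

Gradients and optimizer states take up much of the memory needed to train a large language model. Low-rank gradient projection (LoRP) reduces this cost by storing $GP$ in place of the gradient $G\in\mathbb R^{n\times m}$, where $P$ has few columns (Hao et al., 2024; Zhao et al., 2024).

Wang et al. (2025) introduced a second design parameter, the **projection granularity**. Their method, VLoRP, reshapes $G$ to size $nc\times(m/c)$ before projecting it to rank $r$. For $L$-smooth losses, their analysis gives an $\varepsilon$-stationary point after
$$O\Big(\frac{m+c+\mathcal M}{\mathcal M}\cdot\frac{L\Delta}{\varepsilon^2}\Big)\tag{1}$$
steps, where $\mathcal M=cr$. (Their Theorem 3.3 displays the step size where its proof gives the reciprocal. We quote the bound that is proved.) This is nearly independent of $c$, and their experiments favor fine granularity.

Two questions remain. Could learned projections or a better optimizer improve (1)? And are configurations with the same budget equally powerful? To answer both, we treat the projection as an oracle and allow arbitrary computation on its answers. We also replace $L$ by a covariance matrix $\Sigma$, as is natural for a linear layer.

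Our contributions hold for small $\varepsilon$ and at least polylogarithmically many rows (Assumption 3.2).

(i) For every $\Sigma$, we determine the complexity at a given memory budget. The lower bound allows adaptive sketches, exact loss values and a comparable number of arbitrary bits about each gradient. In particular, (1) is optimal for $L$-smooth losses.

(ii) For every spectrum, we determine the worst-case complexity of each configuration with $c\ge1$. The price of granularity ranges from $1$ to $c$. For $L$-smooth losses with $\mathcal M\le m/16$, we also show that keeping a projection for $\tau\le n\mathcal M$ steps costs a factor $\tau$.

(iii) We show that shuffling the columns makes every such configuration optimal for every $\Sigma$.

## 2 Background

**Various-Grained Projection.** Let $c\ge1$ be an integer dividing $m$, and put $d=m/c$. Let $\tilde G\in\mathbb R^{nc\times d}$ be obtained by cutting each row of $G$ into $c$ consecutive pieces. VLoRP draws $\tilde P\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,1/r)$ entries and stores the $n\mathcal M$ numbers $\tilde G\tilde P$. Its gradient estimate is
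$$G^o=G\,(I_c\otimes\tilde P\tilde P^\top).$$
We call the update $W\leftarrow W-\eta G^o$, with a fresh $\tilde P$ at each step, VLoRP-SGD.

**Lower Bounds for Stationary Points.** Write $T=L\Delta/\varepsilon^2$. With full gradients, $\Omega(T)$ calls are necessary in high dimension (Carmon et al., 2020). With exact function values on $\mathbb R^D$, Xia and Yuan (2026) prove a randomized $\Omega(DT)$ bound for $D\gtrsim T\log T$. Peng et al. (2026) add gradient projections, charged by their rank. They prove $\Omega(DT)$ for deterministic algorithms when $T\le D/\log(eD)$, and leave the randomized bound for this oracle open.

Further related work is discussed in Appendix B.

## 3 Exploring the Limits of Various Granularities

Section 3.1 defines the oracle model. Section 3.2 gives a lower bound for all methods with a given memory budget. Section 3.3 determines the cost of each granularity, and Section 3.4 the cost of reusing a projection. All proofs are in Appendix A. Constants hidden by $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

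### 3.1 Understanding LoRP as an Oracle

Let $\Sigma\in\mathbb R^{m\times m}$ be nonzero and positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. The class $\mathcal F(\Sigma,\Delta)$ consists of the $C^2$ losses $\mathcal L:\mathbb R^{n\times m}\to\mathbb R$ with
$$|\nabla^2\mathcal L(W)[U,U]|\le\operatorname{tr}(U\Sigma U^\top)\ \text{ for all }W,U,\qquad \mathcal L(0)-\inf\mathcal L\le\Delta .$$
A loss $g(WX)$, with layer inputs $X$ and a $1$-smooth $C^2$ function $g$, satisfies the curvature bound with $\Sigma=XX^\top$. The case $\Sigma=LI$ is ordinary $L$-smoothness.

An algorithm makes at most $Q$ calls and outputs a point $\hat W$, which need not have been queried. It must achieve $\|\nabla\mathcal L(\hat W)\|\le\varepsilon$ with probability at least $2/3$ for each loss in the class. It knows $\Sigma,\Delta,\varepsilon$. Each of its choices is an arbitrary measurable function of a random seed and all earlier answers, including those within the current call. We consider two kinds of access.

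- A **$(k,b)$-compressed algorithm** chooses $W$ and learns $\mathcal L(W)$. It also learns $k$ linear functionals of $\nabla\mathcal L(W)$ and $b$ binary-valued functions of $\nabla\mathcal L(W)$, all of its choice.
- An **algorithm of configuration $(c,r)$** chooses $W$ and any $\tilde P\in\mathbb R^{d\times r}$. It learns $\mathcal L(W)$ and $\tilde G\tilde P$, where $G=\nabla\mathcal L(W)$.

The second kind includes ProjFactor, the adaptive optimizer of Wang et al., and is a special case of the first with $k=n\mathcal M$ and $b=0$. The first also covers $c<1$, and projections computed from the SVD of the current gradient and stored in $b$ bits.

Let $Q_{c,r}(\Sigma)$ be the least $Q$ achievable with configuration $(c,r)$.

**Observation 3.1.** *If $c\mid c'\mid m$ and $cr=c'r'$, then $Q_{c,r}(\Sigma)\le Q_{c',r'}(\Sigma)$.*

Indeed, the projection $I_{c'/c}\otimes\tilde P'$ reproduces a call made with $\tilde P'$ at the finer granularity. We measure this gap in the following regime.

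**Assumption 3.2.** For a sufficiently large absolute constant $C$,
$$\varepsilon^2\le\frac{\Delta\operatorname{tr}\Sigma}{Cm},\qquad n\ge C\ln^2\frac{nm\lambda_1\Delta}{\varepsilon^2}.$$

### 3.2 The Limit at a Fixed Memory Budget

Our main tool shows that the costs of orthogonal subproblems add, even when each measurement mixes all of them.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $E_1,\dots,E_J$ be orthogonal subspaces of $\mathbb R^D$ of dimensions $D_\ell$. Let $L_\ell>0$, $T_\ell=L_\ell\Delta/\varepsilon^2$ and $T=\max_\ell T_\ell$. Suppose that $T_\ell\ge C_0$ and $D_\ell\ge C_0\ln^2(DT)$ for all $\ell$.*

*Consider the losses $\mathcal L(w)=\sum_\ell f_\ell(w_\ell)$ with initial gap at most $\Delta$, where $w_\ell$ is the component of $w$ in $E_\ell$ and $f_\ell$ is $C^\infty$ and $L_\ell$-smooth. Every $(k,b)$-compressed algorithm for this class has*
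$$Q\ \ge\ \frac{\sum_\ell D_\ell T_\ell}{C_0\,(k+b+J)}.$$

Take $J=1$ and $E_1=\mathbb R^D$. A projection of rank $s$ can be simulated by $\max(s,1)$ calls with $k=1$. The theorem therefore gives the randomized $\Omega(DT)$ bound left open by Peng et al. (2026), whenever $T$ and $D/\ln^2T$ exceed an absolute constant. With $k=b=0$, it extends the exact-value bound of Xia and Yuan (2026) to the same range.

Grouping the eigenvalues of $\Sigma$ gives a bound for each individual covariance.

**Theorem 3.4.** *Under Assumption 3.2, every $(k,b)$-compressed algorithm for $\mathcal F(\Sigma,\Delta)$ has*
$$Q\gtrsim\Big(\lambda_1+\frac{n\operatorname{tr}\Sigma}{k+b+\log_2(2m)}\Big)\frac{\Delta}{\varepsilon^2}.$$
*In particular, if $\mathcal M\ge1$ and $k+b\le n\mathcal M$, then*
$$Q\gtrsim\Big(\lambda_1+\frac{\operatorname{tr}\Sigma}{\mathcal M}\Big)\frac{\Delta}{\varepsilon^2}.\tag{2}$$

For $\Sigma=LI$, the bound (2) matches (1). In this regime, no choice of projections or optimizer improves the guarantee of Wang et al. by more than a constant factor.

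### 3.3 The Price of Finer Projection Granularity

Partition $\Sigma$ into blocks $\Sigma_{ij}$ of size $d\times d$. Its **partial trace** is the $c\times c$ matrix
$$\Sigma^{(c)}=(\operatorname{tr}\Sigma_{ij})_{i,j\le c}.$$

**Theorem 3.5.** *Let $\Lambda=\lambda_1+2\|\Sigma^{(c)}\|_{\rm op}/r$.*

1. *For every $\Sigma$, VLoRP-SGD with $\eta=1/\Lambda$, returning a uniformly random iterate, succeeds on $\mathcal F(\Sigma,\Delta)$ with $\lceil8\Lambda\Delta/\varepsilon^2\rceil$ calls.*
2. *Let Assumption 3.2 hold. Suppose that $\Sigma$ is block diagonal with $d\times d$ blocks, or is a Kronecker product of positive semidefinite matrices of sizes $c$ and $d$. Then $Q_{c,r}(\Sigma)\asymp\Lambda\Delta/\varepsilon^2$.*
3. *For every spectrum satisfying Assumption 3.2,*
$$\max_{\Sigma\text{ with this spectrum}}Q_{c,r}(\Sigma)\ \asymp\ \Big(\lambda_1+\frac{\lambda_1+\dots+\lambda_{m/c}}{r}\Big)\frac{\Delta}{\varepsilon^2}.\tag{3}$$
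*This order is attained by $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$.*

The second term in (2) is $m/\mathcal M$ times the mean eigenvalue. In (3), that mean is replaced by the mean of the largest $m/c$ eigenvalues. Row-wise projection ($c=1$) is thus optimal for every $\Sigma$, while the worst-case cost of finer granularity depends on the decay of the spectrum.

| Spectrum | Range of $\mathcal M$ | Order of (3) divided by (2) |
|---|---|---|
| Flat | all | $1$ |
| $\lambda_i=i^{-a}$, fixed $0<a<1$ | $\mathcal M\le m^{1-a}$ | $c^{a}$ |
| $m/c$ equal eigenvalues, the rest zero | $\mathcal M\le m/c$ | $c$ |

In the last case, configuration $(c,r)$ is no better in order than $(1,r)$, which uses $c$ times less memory.

### 3.4 The Price of Reusing a Projection

ProjFactor draws a new projection only every $\tau$ steps, whereas (1) assumes a new one at each step. In the worst case the intermediate steps are wasted.

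**Proposition 3.6.** *Let $\Sigma=LI$, let Assumption 3.2 hold, and suppose that $\mathcal M\le m/16$ and $1\le\tau\le n\mathcal M$. Among algorithms of configuration $(c,r)$ that keep $\tilde P$ fixed on consecutive epochs of $\tau$ calls, the optimal number of calls is of order*
$$\tau\cdot\frac m{\mathcal M}\cdot\frac{L\Delta}{\varepsilon^2}.$$

## 4 Optimal Memory-Efficient Optimization at Every Granularity

**Shuffled VLoRP.** The loss in (3) arises because the rows are always cut in the same way. At each step, draw a uniformly random signed permutation matrix $\Pi\in\mathbb R^{m\times m}$, independently of $\tilde P$. Apply VLoRP to $G\Pi$ and then undo the permutation:
$$G^{\rm sh}=G\,\Pi\,(I_c\otimes\tilde P\tilde P^\top)\,\Pi^\top,\qquad W\leftarrow W-\eta\,G^{\rm sh}.$$
The stored sketch still has $n\mathcal M$ entries. It is linear in $G$, so gradient accumulation is unaffected. Computing it takes $O(nmr)$ operations, which preserves the arithmetic advantage of fine granularity.

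**Theorem 4.1.** *Let $\Lambda=3\lambda_1+2\operatorname{tr}\Sigma/\mathcal M$. For every $\Sigma$ and every configuration $(c,r)$, shuffled VLoRP with $\eta=1/\Lambda$, returning a uniformly random iterate, succeeds on $\mathcal F(\Sigma,\Delta)$ with $\lceil8\Lambda\Delta/\varepsilon^2\rceil$ calls.*

This matches (2). Under Assumption 3.2, even the finest configuration $r=1$ becomes optimal among all $(k,b)$-compressed algorithms with $k+b\le n\mathcal M$.

## 5 Conclusion

Under Assumption 3.2, the factor $Lm/\mathcal M$ in the VLoRP guarantee can be improved to $\operatorname{tr}\Sigma/\mathcal M$ and no further. A fixed fine granularity can miss this limit by a factor $c$, and shuffling the columns attains it.

These are worst-case results for exact gradients. They do not contradict the fine-tuning experiments of Wang et al., where noise and numerical precision also matter. The constant in Assumption 3.2 is large and has not been optimized. For $c>1$, we have not determined $Q_{c,r}(\Sigma)$ for every individual $\Sigma$ outside the families of Theorem 3.5(2).

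## A Proof of Theorems

The hard loss contains a sequence of hidden Gaussian vectors, called keys. Reaching a stationary point requires visiting a small ball around every key. A fast algorithm would therefore reconstruct many Gaussian vectors from too few measurements.

The **jet** of a function at a point is its value and gradient there. A smooth nonnegative function has zero jet wherever it vanishes.

### A.1 The Hard Function

Put $\delta=1/120$ and $\kappa=1/12$. Fix a nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Fix a $C^\infty$ function $\psi$ on $\mathbb R$ with $\psi(t)=\sqrt{1+t}$ for $t\ge-1/2$. For a vector $u$, define
$$\rho_u(x)=\|x\|^2-2\langle u,x\rangle+1,\qquad \psi_u=\psi\circ\rho_u,\qquad H_u=\psi_u-\psi_0-3,$$
and three nested **bumps**
$$\beta_u=\chi(\rho_u/\delta-2)\ \le\ \alpha_u=\chi(\rho_u/\delta-3)\ \le\ \gamma_u=\chi(\rho_u/\delta-4).$$
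We say that $x$ **touches** $u$ if $\rho_u(x)<5\delta$. Otherwise all three bumps have zero jet at $x$.

A key $u$ is **regular** if $|\|u\|^2-1|\le\delta$. For a regular key, touching implies
$$\|x-u\|^2<1/20.\tag{4}$$
In that case $\psi_u(x)=(\|x-u\|^2+2-\|u\|^2)^{1/2}$ for all $x$, and
$$|\psi_u-\psi_0|=\frac{2|\langle u,x\rangle|}{\psi_u+\psi_0}\le2\|u\|\le3.$$
Thus $-6\le H_u\le0$. The gradients and Hessian operator norms of $\psi_0$, $H_u$ and the bumps are bounded by absolute constants.

We now define, by recursion on a level $j$, a function $F$, a completion flag $\varphi$, a confining term $R_j$ and a number $V_j$.

**Level 0.** There is one register $x\in\mathbb R^{q_0}$ and one key $u\in\mathbb R^{q_0}$, called a **leaf key**. Set
$$F=H_u,\qquad\varphi=\beta_u,\qquad R_0=\psi_0,\qquad V_0=6.$$

**Level $j\ge1$.** Take two copies $(F^0,\varphi^0)$ and $(F^1,\varphi^1)$ of level $j-1$. They have separate keys but are functions of the *same* variable $z$. Add registers $y,y'\in\mathbb R^q$ and **upper keys** $u,v\in\mathbb R^q$. Put $s=(3/2)^j$. All functions attached to $u$ are evaluated at $y/s$, and those attached to $v$ at $y'/s$. Touching is understood in the same way. Set
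$$w^0=1-(1-\varphi^0)(1-\gamma_u),\qquad w^1=1-(1-\varphi^1)(1-\gamma_v),$$
$$F=(1-\alpha_u)F^0-\alpha_uV_{j-1}+sw^0H_u+\beta_u\,(F^1+sw^1H_v),\qquad\varphi=\beta_u\beta_v,\tag{5}$$
$$R_j=R_{j-1}(z)+s\psi_0(y/s)+s\psi_0(y'/s),\qquad V_j=2V_{j-1}+12s.$$
Order the keys as follows: those of copy 0, then $u$, then those of copy 1, then $v$.

Informally, completing copy 0 switches on an attraction toward $u$. Reaching $u$ replaces copy 0 by copy 1, and completing copy 1 reveals $v$.

At the final level $h$, put $\Phi=R_h+F$. This function is $C^\infty$ for all values of the keys. It has $q_0+2hq$ variables and $3\cdot2^h-2$ keys, of which $2^h$ are leaf keys.

**Lemma A.1.** *If all keys are regular, then $\Phi(0)-\inf\Phi\le42\cdot2^h$, and $\Phi$ is $L_*$-smooth for an absolute constant $L_*\ge1$.*

*Proof.* Induction in (5) gives $-V_j\le F\le0$. Also $V_j/2^j=6+12\sum_{i=1}^j(3/4)^i\le42$. Since $R_h$ is minimized at $0$, the first claim follows.

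Let $\omega_{1,j}$ and $\omega_{2,j}$ be the suprema of $\|\nabla F\|$ and $\|\nabla^2F\|_{\rm op}$ at level $j$, over all points and regular keys. For $i=1,2$, the $i$-th derivatives of $\varphi^0$, $\varphi^1$ and the new bumps are $O(s^{-i})$. Hence those of $sw^0H_u$ and $sw^1H_v$ are $O(s^{1-i})$. The coefficients $1-\alpha_u$ and $\beta_u$ of the two copies are nonnegative and sum to at most $1$. The product rule gives
$$\omega_{1,j}\le\omega_{1,j-1}+O(V_j/s+1),\qquad \omega_{2,j}\le\omega_{2,j-1}+O(\omega_{1,j-1}/s+V_j/s^2+1/s).$$
The first recursion yields $\omega_{1,j}=O((4/3)^j)$. The increments of the second are then $O((8/9)^j)$, which is summable. Finally, $\nabla^2R_h$ is block diagonal with blocks of norm at most $1$. ∎

**Lemma A.2.** *If all keys are regular and $\|\nabla\Phi(p)\|<\kappa$, then $p$ touches the last key.*

*Proof.* We first show that, for constants $a,a'\ge0$,
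$$\|\nabla(\psi_u-a\alpha_u-a'\beta_u)(x)\|<\kappa\ \Longrightarrow\ \beta_u(x)=\alpha_u(x)=\gamma_u(x)=1.\tag{6}$$
Since $\chi'\le0$, this gradient equals $\theta(x-u)$ with $\theta\ge1/\psi_u(x)$. If $\rho_u(x)>2\delta$, then $\|x-u\|^2>\delta$, so the squared norm of the gradient is at least $\delta/(1+2\delta)>\kappa^2$. This proves (6). By rescaling $a$ and $a'$, it also applies to $y\mapsto s\psi_u(y/s)-a\alpha_u(y/s)-a'\beta_u(y/s)$.

We prove the following by induction on $j$: *if $\mu\ge0$ and $\Psi=R_j+F-\mu\varphi$ satisfies $\|\nabla\Psi(p)\|<\kappa$, then $\varphi(p)=1$.* The case $\mu=0$ gives the lemma. At level 0 we have $\Psi=\psi_u-3-\mu\beta_u$, and (6) applies. Now let $j\ge1$ and $p=(z,y,y')$.

**Step 1: $w^0(p)=1$.** This is immediate if $\gamma_u=1$. Otherwise $\alpha_u=\beta_u=0$. As a function of $z$, $\Psi$ is then $R_{j-1}+F^0-\mu'\varphi^0$ plus a constant, where $\mu'=-s(1-\gamma_u)H_u\ge0$. By induction $\varphi^0(z)=1$, so again $w^0=1$.

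**Step 2: $\beta_u=1$.** As $w^0$ is at its maximum, its gradient vanishes at $p$. Hence $\nabla_y\Psi(p)$ is the $y$-gradient of
$$s\psi_u-(F^0+V_{j-1})\,\alpha_u-(\mu\beta_v-F^1-sw^1H_v)\,\beta_u.$$
Both expressions in parentheses are nonnegative and independent of $y$. By (6), $\beta_u=\alpha_u=\gamma_u=1$.

**Step 3: $\beta_v=1$.** With $y$ fixed at this value,
$$\Psi=R_{j-1}+F^1+s\psi_0(y'/s)+sw^1H_v-\mu\beta_v+\text{const}.$$
As a function of $z$, this is $R_{j-1}+F^1-\mu''\varphi^1$ plus a constant, with $\mu''=-s(1-\gamma_v)H_v\ge0$. By induction $\varphi^1(z)=1$, so $w^1=1$ and $\nabla w^1=0$ at $p$. Thus $\nabla_{y'}\Psi(p)$ is the gradient of $s\psi_v-\mu\beta_v$, and (6) gives $\beta_v=1$. Therefore $\varphi(p)=1$. ∎

The next two lemmas hold for all keys, regular or not. Let $\Phi^{[i]}$ be obtained from $\Phi$ by replacing $H_u,\alpha_u,\beta_u,\gamma_u$ with zero for every key $u$ of index greater than $i$. It depends only on the first $i$ keys.

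**Lemma A.3.** *If $p$ touches no key of index at least $i$, then $\Phi$ and $\Phi^{[i]}$ have the same jet at $p$.*

*Proof.* By (5), $F$ is affine in the functions $H_u$, with coefficients that are polynomials in the bumps. The deleted bumps have zero jet at $p$. It remains to show that the coefficient of $H$ for each key $i'>i$ has zero jet. Neither key $i'$ nor key $i'-1$ is touched.

If key $i'$ is an upper key, its coefficient has a factor $\varphi+\gamma-\varphi\gamma$. Here $\gamma$ belongs to key $i'$, and $\varphi$ has the bump $\beta$ of key $i'-1$ as a factor.

If key $i'$ is a leaf key, it is the first key of copy 1 at some node of the recursion. Key $i'-1$ is the key $u$ of that node, and the coefficient has the factor $\beta_u$.

In both cases the factor has zero jet. ∎

**Lemma A.4.** *Fix the upper keys and a point $p$ with bottom register $x$. These data determine the index of one leaf key $u$ such that*
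$$\Phi(p)=a,\qquad\nabla\Phi(p)=g+\theta\bar u,$$
*where $\bar u$ is $u$ placed in the bottom register, and $a,g,\theta$ depend on the leaf keys only through $\langle u,x\rangle$.*

*Proof.* Jets of this form, for a given leaf, are closed under sums and products. At level 0, the jets of $F$ and $\varphi$ have this form. At higher levels, $\varphi$ involves only upper keys. Consider the upper key $u$ in (5). If $\rho_u(y/s)\ge3\delta$, then $\beta_u$ has zero jet and copy 1 drops out. Otherwise $1-\alpha_u$ and $1-\gamma_u$ have zero jet, and both $F^0$ and $\varphi^0$ drop out. Apply induction to the remaining copy. ∎

### A.2 Two Probabilistic Lemmas

From now on the keys are independent, and a key of dimension $q'$ has law $\mathcal N(0,I/q')$. We assume $q_0\ge q$. By the standard chi-square tail bound, each key is irregular with probability at most $2e^{-q\delta^2/8}$.

Consider a deterministic procedure that produces points $p_1,\dots,p_{Q+1}$, each chosen from the jets of $\Phi$ at the earlier points. Let $t_i$ be the first time at which a point touches a key of index at least $i$. Call the run **orderly** if, whenever $t_i$ is finite, $p_{t_i}$ touches no key of index greater than $i$. In an orderly run that touches the last key, every key $i$ is first touched at time $t_i$, and $t_1<t_2<\cdots$.

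**Lemma A.5.** *With $N$ keys, the run fails to be orderly with probability at most $N^2(Q+1)e^{-q/3}$.*

*Proof.* If a fixed $x$ touches $u$, then
$$\langle u,x\rangle>\tfrac12(\|x\|^2+1-5\delta)\ge\|x\|\sqrt{1-5\delta}.$$
This has probability at most $e^{-q(1-5\delta)/2}\le e^{-q/3}$. By Lemma A.3, the points up to and including $p_{t_i}$ coincide with those of the run on $\Phi^{[i]}$. That run is independent of the keys after $i$. Take a union bound over $i$, the later keys and the times. ∎

**Lemma A.6.** *A deterministic procedure makes at most $K$ adaptive linear measurements of a standard Gaussian vector $\zeta$ and outputs $\hat\zeta$. For every fixed set $I$ of at least $2K$ coordinates,*
$$\Pr\big(\|\zeta_I-\hat\zeta_I\|^2\le|I|/20\big)\le e^{-|I|/3}.$$

*Proof.* Orthogonalize each measurement vector against the earlier ones. By induction on the measurements, given the answers, the component of $\zeta$ orthogonal to all measurement vectors is standard Gaussian.

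Let $U$ be the space of vectors supported on $I$ and orthogonal to all measurement vectors. Then $\dim U\ge|I|/2$. Given the answers, the projection $\xi$ of $\zeta-\hat\zeta$ on $U$ is a shifted standard Gaussian, so
$$\mathbb E\,e^{-4.5\|\xi\|^2}\le10^{-\dim U/2}.$$
Since $\|\xi\|\le\|\zeta_I-\hat\zeta_I\|$, Markov's inequality bounds the probability by $e^{0.225|I|}\,10^{-|I|/4}\le e^{-|I|/3}$. ∎

### A.3 Proof of Theorem 3.3

**Parameters.** Let $c_*=\kappa^2/(84L_*)$ and $q=\lceil C_1\ln(DT)\rceil$. We choose the absolute constant $C_1\ge20$ large, and then $C_0$ much larger. Let $h_\ell\ge0$ be the largest integer with $2^{h_\ell}\le c_*T_\ell$, and put $q_\ell=D_\ell-2h_\ell q$. The dimension assumption gives $q_\ell\ge D_\ell/2\ge q$.

On each $E_\ell$, place an independent function $\Phi_\ell$ of level $h_\ell$ whose bottom register has dimension $q_\ell$. It has at most $T$ keys. The total dimension of all leaf keys is
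$$Z=\sum_\ell2^{h_\ell}q_\ell,\qquad\text{and}\qquad\frac{c_*}4\sum_\ell D_\ell T_\ell\le Z\le DT.$$
Define
$$\pi_\ell=\frac{2^{h_\ell}q_\ell}{Z},\qquad\sigma_\ell=\frac{L_*\sqrt{2\pi_\ell}\,\varepsilon}{\kappa L_\ell},\qquad\mathcal L(w)=\sum_\ell\frac{L_\ell\sigma_\ell^2}{L_*}\,\Phi_\ell(w_\ell/\sigma_\ell).$$

Suppose that all keys are regular. By Lemma A.1, the $\ell$-th term is $L_\ell$-smooth, and its initial gap is at most
$$\frac{L_\ell\sigma_\ell^2}{L_*}\cdot42c_*T_\ell=\pi_\ell\Delta.$$
So $\mathcal L$ belongs to the class. Moreover,
$$\|\nabla\mathcal L(w)\|^2=\frac{2\varepsilon^2}{\kappa^2}\sum_\ell\pi_\ell\,\|\nabla\Phi_\ell(w_\ell/\sigma_\ell)\|^2.$$
By Lemma A.2, an $\varepsilon$-stationary point touches the last key in a set of components of total weight $\sum\pi_\ell\ge1/2$.

**Exceptional events.** Suppose, for contradiction, that a successful algorithm has
$$Q(k+b+J)\le Z/20.\tag{7}$$
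Then $Q+2\le DT$. Fix the seed and treat the output as point $Q+1$. Some key is irregular with probability at most $2DTe^{-q\delta^2/8}\le1/20$. Apply Lemma A.5 to each component, conditionally on the others. The run fails to be orderly in some component with probability at most $(DT)^3e^{-q/3}\le1/20$.

Let $\mathcal S$ be the event that all keys are regular, the run is orderly in every component, and the algorithm succeeds. On $\mathcal S$, the touched leaf keys have total dimension at least $Z/2$.

**Reconstructing the keys.** Condition on the upper keys. Multiply each leaf key by the square root of its dimension and concatenate the results. This gives a standard Gaussian vector $\zeta\in\mathbb R^Z$.

An **advice string** consists of $bQ$ bits and, for each leaf key, either a blank or a time in $\{1,\dots,Q+1\}$. We require that the non-blank keys occupy a set $I$ of at least $Z/2$ coordinates. By (7) and $q_\ell\ge20\ln(DT)$, the number of advice strings is at most
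$$2^{bQ}(Q+2)^{\sum_\ell2^{h_\ell}}\le e^{Z/10}.$$

For a fixed string, simulate the algorithm as follows.

1. At each call, Lemma A.4 selects one leaf key in each component. Measure the $J$ corresponding inner products. They determine the loss value, and they express the gradient as a known affine function of $\zeta$.
2. Answer each requested linear functional of the gradient with one more linear measurement of $\zeta$.
3. Read the requested bits from the advice.
4. At the end, estimate each non-blank key by the bottom register of $w_\ell/\sigma_\ell$ at its advised time, rescaled as in $\zeta$.

This procedure makes at most $Q(k+J)\le|I|/2$ measurements. By Lemma A.6, its squared error on $I$ is at most $|I|/20$ with probability at most $e^{-Z/6}$.

On $\mathcal S$, some advice string contains the true bits and a touching time for each touched leaf key, with the other leaf keys blank. For that string the simulation reproduces the real run, and by (4) its squared error is at most $|I|/20$. A union bound gives
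$$\Pr(\mathcal S)\le e^{Z/10-Z/6}\le1/20.$$

Averaging over the seed, the keys are regular and the algorithm succeeds with probability at most $1/10$. The guarantee of the algorithm makes this probability at least $\frac23\cdot\frac{19}{20}$. So (7) is false, and the theorem follows from the lower bound on $Z$. ∎

### A.4 Proof of Theorem 3.4

Let $B_0=\{1\}$, and let $B_\ell=\{2^{\ell-1}+1,\dots,2^\ell\}$ for $1\le\ell\le\log_2m$. Put $L_\ell=\lambda_{2^\ell}$. Fix an orthonormal eigenbasis of $\Sigma$. Let $E_\ell$ consist of the matrices whose rows lie in the span of the eigenvectors indexed by $B_\ell$, so that $D_\ell=n|B_\ell|$. Since $\sum_\ell L_\ell\|U_\ell\|^2\le\operatorname{tr}(U\Sigma U^\top)$, the losses of Theorem 3.3 belong to $\mathcal F(\Sigma,\Delta)$.

As the eigenvalues are nonincreasing,
$$\operatorname{tr}\Sigma\le\sum_\ell2^\ell\lambda_{2^\ell}\le2\sum_\ell|B_\ell|L_\ell.$$
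Discard the groups with $L_\ell<\operatorname{tr}\Sigma/(4m)$. The remaining groups number at most $\log_2(2m)$ and have $\sum|B_\ell|L_\ell\ge\operatorname{tr}\Sigma/4$. By Assumption 3.2, they satisfy the hypotheses of Theorem 3.3 with $D=nm$. This gives the trace term.

For the term $\lambda_1$, use $E_0$ alone. On these losses, $n$ linear measurements determine the whole gradient. Any compressed algorithm can therefore be simulated by an $(n,0)$-compressed one, and Theorem 3.3 gives $Q\gtrsim\lambda_1\Delta/\varepsilon^2$.

Finally, Assumption 3.2 implies $\log_2(2m)\le n$, which yields (2). ∎

### A.5 Proof of Theorems 3.5 and 4.1

**Descent.** Suppose that an estimator satisfies
$$\mathbb E\hat G=G,\qquad\mathbb E\operatorname{tr}(\hat G\Sigma\hat G^\top)\le\Lambda\|G\|^2.\tag{8}$$
Taylor's formula gives $\mathbb E\mathcal L(W-\hat G/\Lambda)\le\mathcal L(W)-\|G\|^2/(2\Lambda)$. Summing over $Q=\lceil8\Lambda\Delta/\varepsilon^2\rceil$ steps, a uniformly random iterate among $W_0,\dots,W_{Q-1}$ has $\mathbb E\|\nabla\mathcal L\|^2\le\varepsilon^2/4$. It is therefore $\varepsilon$-stationary with probability at least $3/4$. Both $G^o$ and $G^{\rm sh}$ are unbiased, so it suffices to check the second part of (8), one row at a time.

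**Second moment of VLoRP.** Write $\Sigma=\sum_a\xi_a\xi_a^\top$, and let $g$ be a row of $G$. Let $\Gamma$ and $S_a$ be the $c\times d$ reshapings of $g$ and $\xi_a$. Then $\sum_aS_aS_a^\top=\Sigma^{(c)}$.

For $v\sim\mathcal N(0,I_d)$, the quadratic form $\langle S_a,\Gamma vv^\top\rangle=v^\top S_a^\top\Gamma v$ has mean $\langle\xi_a,g\rangle$ and variance at most $2\|S_a^\top\Gamma\|^2$. The estimate $\hat g$ averages $r$ independent copies of $\Gamma vv^\top$. Hence
$$\mathbb E\,\hat g^\top\Sigma\hat g\le\lambda_1\|g\|^2+\frac2r\sum_a\|S_a^\top\Gamma\|^2.\tag{9}$$
The last sum equals $\operatorname{tr}(\Gamma^\top\Sigma^{(c)}\Gamma)\le\|\Sigma^{(c)}\|_{\rm op}\|g\|^2$. This proves Theorem 3.5(1).

**Second moment after shuffling.** Given $\Pi$, inequality (9) holds with $\Gamma$ and $S_a$ the reshapings of $\Pi^\top g$ and $\Pi^\top\xi_a$. We bound the diagonal and off-diagonal entries of $S_a^\top\Gamma$ separately.

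The $j$-th diagonal entry is $\langle\xi_a,g^{(j)}\rangle$, where $g^{(j)}$ keeps the coordinates of $g$ that are sent to column $j$. The diagonal entries therefore contribute
$$\sum_j(g^{(j)})^\top\Sigma g^{(j)}\le\lambda_1\|g\|^2.$$

For $j\ne j'$, the random signs make the terms of $\sum_i(S_a)_{ij}\Gamma_{ij'}$ orthogonal in $L^2$. Two distinct coordinates are sent to the same piece with probability $(d-1)/(m-1)\le1/c$. The off-diagonal entries thus contribute, in expectation, at most
$$\frac1c\sum_a\|\xi_a\|^2\|g\|^2=\frac{\operatorname{tr}\Sigma}{c}\|g\|^2.$$

Substituting in (9) gives (8) with $\Lambda=3\lambda_1+2\operatorname{tr}\Sigma/\mathcal M$. This proves Theorem 4.1.

**Lower bound at a fixed granularity.** In both cases of Theorem 3.5(2), there are a unit vector $e\in\mathbb R^c$ and a positive semidefinite $d\times d$ matrix $\Sigma'$ with
$$ee^\top\otimes\Sigma'\preceq\Sigma,\qquad\operatorname{tr}\Sigma'=\|\Sigma^{(c)}\|_{\rm op}.$$
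In the block diagonal case, take the block of largest trace and its coordinate vector. For $\Sigma=\Sigma_1\otimes\Sigma_2$, take a top eigenvector of $\Sigma_1$ and $\Sigma'=\|\Sigma_1\|_{\rm op}\Sigma_2$.

We have $\operatorname{tr}\Sigma'/d\ge\operatorname{tr}\Sigma/m$ and $\|\Sigma'\|_{\rm op}\le\lambda_1$. So Assumption 3.2 also holds for $\Sigma'$ on $\mathbb R^{n\times d}$.

For $f\in\mathcal F(\Sigma',\Delta)$, the loss $\mathcal L(W)=f(W(e\otimes I_d))$ belongs to $\mathcal F(\Sigma,\Delta)$. Its gradient is $[e_1\nabla f,\dots,e_c\nabla f]$, which has the same norm as $\nabla f$. A call of configuration $(c,r)$ is determined by the value of $f$ and the $nr$ numbers $(\nabla f)\tilde P$. An algorithm of that configuration thus yields an $(nr,0)$-compressed algorithm for $\mathcal F(\Sigma',\Delta)$. By (2),
$$Q_{c,r}(\Sigma)\gtrsim\frac{\|\Sigma^{(c)}\|_{\rm op}}r\cdot\frac\Delta{\varepsilon^2}.$$
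Theorem 3.4 applied to $\Sigma$ supplies the term $\lambda_1$. Together with part 1, this proves part 2.

**The worst covariance.** For a unit vector $e$, the matrix $ee^\top\otimes I_d$ is an orthogonal projection of rank $d$. By Ky Fan's maximum principle,
$$e^\top\Sigma^{(c)}e=\operatorname{tr}\big(\Sigma(ee^\top\otimes I_d)\big)\le\lambda_1+\dots+\lambda_d.$$
Equality holds for $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and the first coordinate vector $e$. Parts 1 and 2 now give part 3. ∎

### A.6 Proof of Proposition 3.6

For the upper bound, take one step of VLoRP-SGD per epoch and apply Theorem 3.5(1).

For the lower bound, use the instance of Section A.3 with $J=1$ and $E_1=\mathbb R^{n\times m}$. It has $2^{h_1}\asymp T$ leaf keys of dimension $q_1\ge nm/2$. Put
$$k=n\mathcal M,\qquad\nu=\lfloor q_1/(8k)\rfloor,\qquad Q_0=\tau\nu.$$
Then $\nu\ge1$, $\nu\gtrsim m/\mathcal M$ and $Q_0\le q_1/8$. Suppose that $Q<2^{h_1}Q_0$, and fix the seed. Since $Q+2\le DT$, the bounds on the exceptional events in Section A.3 still hold.

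Fix a leaf key, of index $i$, and condition on all other keys. Let $t$ be the first time at which the run on $\Phi^{[i-1]}$ touches key $i-1$, with $t=1$ if $i=1$. This time does not depend on key $i$. If it is finite, replay that run up to the choice of point $t$. Then answer the next $Q_0$ calls, or all remaining calls if there are fewer, according to $\Phi$.

By Lemma A.4, this requires one inner product with key $i$ per call, and $k$ further linear measurements of that key per epoch. The total is at most
$$Q_0+k(\nu+1)\le3k\nu\le q_1/2.$$
By Lemma A.6, each of the at most $Q_0+1$ resulting points has its bottom register within squared distance $1/20$ of key $i$ with probability at most $e^{-q_1/3}$. The probability that this happens for any leaf key is at most $T(Q_0+1)e^{-q_1/3}\le1/20$.

Outside this event, consider a successful orderly run with regular keys, and set $t_0=1$. By Lemma A.3, $t=t_{i-1}$ and the simulation agrees with the real run. By (4), $t_i>t_{i-1}+Q_0$ for every leaf key $i$. Summing gives $Q\ge2^{h_1}Q_0$, a contradiction.

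Hence the keys are regular and the algorithm succeeds with probability at most $1/10$, contradicting its guarantee. Therefore $Q\ge2^{h_1}Q_0\gtrsim\tau mT/\mathcal M$. ∎

## B Related Works

### B.1 Hard Functions for Stationarity

Revealing random directions one at a time, and comparing with a truncated function as in Lemmas A.3 and A.5, follows Carmon et al. (2020). Recursive constructions that reduce the dimension are also known. Wu et al. (2026) use a hierarchy of registers with localized completion blocks to obtain gradient–Hessian tradeoffs in logarithmic dimension, and theirs is the closest construction to (5). Ou et al. (2026) and Zhou et al. (2026) prove full-gradient lower bounds in fixed dimension. Our argument needs two further properties: each leaf key must be approximated in all its dimensions, and each answer is affine in one leaf key once a single inner product is known.

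### B.2 Curvature Trace and Random Projection

Upper bounds in which a Hessian trace replaces the dimension appear in Malladi et al. (2023) and Yue et al. (2023). Our upper bounds use the same Gaussian moment calculation, and the signed shuffle is a variant of CountSketch (Charikar et al., 2002). Peng et al. (2026) prove a randomized $\Omega(ET)$ bound for the worst curvature matrix of trace $LE$ when $ET\le D$, using a quadratic whose spectrum depends on the accuracy. Theorem 3.4 holds for each prescribed input covariance satisfying Assumption 3.2.

### B.3 Compressed Gradients

Mayekar and Tyagi (2020) and Acharya et al. (2021) prove lower bounds for stochastic convex optimization with finitely many bits per gradient. Huang et al. (2022) treat nonconvex losses, for zero-respecting algorithms and a worst-case compressor. In Theorem 3.3 the gradients are exact, the algorithm is unrestricted and chooses its own compressor, and exact linear measurements may be combined with arbitrary bits.
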